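# A Zero–One Law for Distributed One-Step Maximization of Analytic Spectral Objectives in Robotic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of the centralized one-step gain in a Laplacian spectral objective can be guaranteed when each of $N$ mobile robots chooses its move from its current $r$-hop neighborhood alone. The fraction is taken in the limit of small steps, and in the worst case over configurations with simple spectrum and over robot-dependent input polytopes. For $N\ge 6r+1$ and every objective that is analytic with nonvanishing gradient on simple spectra, we prove that the best fraction is either zero or one. It is one exactly when the objective is locally an increasing function of $\operatorname{tr}p(L)$ for a fixed polynomial $p$ of degree at most $2r-1$. For the algebraic connectivity, the fraction is zero for $r\le N-3$ and one for $r\ge N-2$. We also show that, for every neighborhood size, a small step of the algorithm of Simonetto, Keviczky and Babuška with uniform merging weights can decrease the algebraic connectivity of a network of identical robots.

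## 1 Introduction

The Laplacian eigenvalues of a communication graph determine how well a team of robots can coordinate. The second smallest one, the algebraic connectivity $\lambda_2$, sets the speed of consensus. Since link quality depends on distance, the robots can improve these eigenvalues by moving. Kim and Mesbahi [2] compute such moves centrally through a sequence of semidefinite programs (SDPs). The distributed methods of [3,4] rely on iterative estimates of a global eigenvector.

Simonetto, Keviczky and Babuška [1] proposed to dispense with these iterations. In their algorithm each robot solves an SDP on a small neighborhood, and the solutions are merged once. They state that the linearized $\lambda_2$ never decreases, and that the centralized step is recovered under all-to-all communication. They also suggest that small neighborhoods suffice in large networks, and propose extending the scheme to other problems. In this paper we determine the analytic spectral objectives for which any scheme of this kind can guarantee a share of the centralized gain.

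The closest earlier work concerns the spectral moments $\operatorname{tr}L^k$. Preciado and co-authors [5,6,7] compute low-order moments from local subgraphs, and in [5,6] control them with the help of network-wide agreement. An example in [7] shows that local structure does not determine the value of $\lambda_2$. Liu, Kozachuk and Bhattacharya [8] optimize bivariate polynomial spectral functions on subgraphs and examine when local and global gradients are aligned. Locally computable gradients are also the basis of coverage control [9]. These works leave open which spectral objectives can be improved locally. A robot needs neither the value of the objective nor its gradient, but only a direction that is good enough.

Our first contribution is a classification (Theorem 1). Consider $N\ge6r+1$ robots with $r$-hop information, small steps, and an objective that is analytic with nonvanishing gradient on simple spectra. If the objective is locally an increasing function of a fixed linear combination of the first $2r-1$ moments, a local rule matches the centralized gain. Otherwise, no local rule guarantees a positive fraction of that gain for all input polytopes, and none matches it even for identical robots. The second case includes $\lambda_2$, the eigenratio, the total effective resistance and the number of spanning trees.

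Our second contribution is the exact radius for $\lambda_2$ in the same model. The radius $N-2$ gives the whole gain, and $N-3$ guarantees none of it (Theorem 2). For an even number $N>2r$ of identical robots, the guaranteed fraction is at most $\sin^2(\pi r/N)$ (Theorem 3).

Finally, we show that the monotonicity statement in [1, Theorem 4] is false. With $n$-hop neighborhoods, uniform merging weights and small steps, the algorithm can lose at least $(2n-1)/(2n+3)$ times what the centralized step gains (Theorem 4).

The proofs use three classical ideas: indistinguishable neighborhoods [10], Leontief's separability conditions on ratios of partial derivatives [11], and isospectral deformations of the kind found in the Toda lattice [12].

Sections 2 and 3 describe the model and the centralized gain. Section 4 states the classification and Section 5 proves it. Section 6 treats the algebraic connectivity, Section 7 gives the counterexample, and Section 8 concludes.

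## 2 Problem Formulation

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, let $\mathbf 1$ be the all-ones vector, and put $b_{ij}=e_i-e_j$. Agent $i$ has position $x_i\in\mathbb R^d$, where $d\ge2$. We write $\ell_{ij}=\|x_i-x_j\|$ and $v_{ij}=(x_j-x_i)/\ell_{ij}$. The Laplacian is
$$L(x)=\sum_{i<j}w_{ij}b_{ij}b_{ij}^\top,\qquad w_{ij}=\omega(\ell_{ij}).$$
Two agents are linked if $w_{ij}>0$. Negative powers of $L$ are taken on $\mathbf 1^\perp$.

**Assumption 1.** The function $\omega$ is continuously differentiable. For some $0<R_1<R_2$, it equals $1$ on $[0,R_1]$, equals $0$ on $[R_2,\infty)$, and has $\omega'<0$ on $(R_1,R_2)$.

Here $R_1$ is the minimum separation and $R_2$ is the communication range.

**Definition 1.** A configuration is *feasible* if its graph is connected and all distances exceed $R_1$. It is *regular* if, in addition, its Laplacian eigenvalues are simple.

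**Assumption 2.** The objective is $\Phi(L)=\varphi(\lambda_2,\dots,\lambda_N)$, where $\varphi$ is real analytic with nowhere vanishing gradient on $\Lambda=\{0<\lambda_2<\dots<\lambda_N\}$.

We assume neither symmetry, monotonicity nor concavity, and nothing is required where eigenvalues coincide. Examples are
$$\lambda_2,\quad \frac{\lambda_2}{\lambda_N},\quad -\sum_{k\ge2}\frac1{\lambda_k},\quad \sum_{k\ge2}\log\lambda_k,\quad -\sum_{k\ge2}e^{-\lambda_k},\quad \frac{(\operatorname{tr}L)^2}{\operatorname{tr}L^2}. \tag{1}$$

In one step, agent $i$ moves by $\delta_i\in hD_i$. The number $h>0$ is the step size. The *input polytope* $D_i\subset\mathbb R^d$ is compact and convex, with the origin in its interior. This model is contained in that of [1]. Indeed, take their second-order agents at rest, with $A_{1i}=I$, $A_{2i}=0$, $b_{1i}=1$ and input set $hD_i$. The displacements available in one optimization step are then exactly those in $hD_i$.

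## 3 Centralized Solution

Let $x$ be regular, and let $\Delta L(x+\delta)$ be the linearization of $L$ at $x$. The *gain* of a move is
$$\Gamma(\delta)=\Phi(\Delta L(x+\delta))-\Phi(L(x)).$$
The centralized gain $\Gamma_h^*$ is its maximum over $\delta_i\in hD_i$. For small $h$, the separation and connectivity constraints are inactive.

The function $\Phi$ is analytic on the positive definite operators on $\mathbf 1^\perp$ with simple spectrum. If $u_k$ are the unit eigenvectors, its gradient and its derivatives with respect to the weights are
$$G(L)=\sum_{k\ge2}\frac{\partial\varphi}{\partial\lambda_k}u_ku_k^\top,\qquad s_{ij}(L)=b_{ij}^\top G(L)b_{ij}.$$
The gradient with respect to $x_i$ is therefore
$$g_i=\sum_{j\ne i}|\omega'(\ell_{ij})|\,s_{ij}\,v_{ij}. \tag{2}$$
Uniformly over admissible moves,
$$\Gamma(\delta)=\sum_i g_i^\top\delta_i+o(h),\qquad \Gamma_h^*=h\sum_i\max_{\xi\in D_i}g_i^\top\xi+o(h). \tag{3}$$
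The same expansions hold with $L$ in place of $\Delta L$. All our results thus apply to both the true and the linearized Laplacian.

For $\Phi=\lambda_2$, these formulas require only that $\lambda_2$ be simple. Let $u$ be its unit eigenvector, the Fiedler vector, and call $I_{ij}=w_{ij}(u(i)-u(j))$ the *current* in a link. The coefficient of $v_{ij}$ in (2) is then the *tension*
$$\tau_{ij}=\kappa(\ell_{ij})I_{ij}^2,\qquad \kappa=(1/\omega)'. \tag{4}$$
The function $\kappa$ is positive on $(R_1,R_2)$ and tends to zero at $R_1$. It is unbounded near $R_2$, because $1/\omega\to\infty$ there.

On a tree, let $S$ be the component containing $i$ after the link $\{i,j\}$ is deleted. Summing the eigenvalue equation over $S$ gives
$$I_{ij}=\lambda_2\sum_{k\in S}u(k). \tag{5}$$

## 4 Distributed Solutions

**Definition 2.** The *view* of agent $i$ consists of the labels and positions of the agents within $r$ hops of it. An *$r$-local rule* chooses $\delta_i\in hD_i$ as an arbitrary function of $N$, $h$, $i$, the view, and the input polytopes of the agents in the view.

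The rule may depend on $\Phi$ and $\omega$, and computation is unlimited. For agents at rest, Algorithm 1 of [1] with $n$-hop neighborhoods and preassigned merging weights is $3n$-local. Merging, solving the local problems and computing their scaling factors each use $n$ hops.

**Definition 3.** An *instance* is a regular configuration with $(g_1,\dots,g_N)\ne0$, together with input polytopes. The *efficiency* at radius $r$ is
$$\eta_r(\Phi)=\sup_{r\text{-local rules}}\ \inf_{\text{instances}}\ \liminf_{h\to0}\frac{\Gamma(\delta)}{\Gamma_h^*}.$$
We write $\eta_r(\Phi;D)$ when only instances with $D_1=\dots=D_N=D$ are considered.

Standing still has ratio zero, so both efficiencies lie in $[0,1]$. Randomization would not increase them: by (3), a random move has the same expected gain as its mean, up to $o(h)$.

**Theorem 1** *(Zero–one law).* Let Assumptions 1 and 2 hold, and let $r\ge1$ and $N\ge6r+1$. The following are equivalent.

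- (a) $\eta_r(\Phi)>0$.
- (b) $\eta_r(\Phi)=1$.
- (c) $\eta_r(\Phi;D)=1$ for some input polytope $D$.
- (d) There are a polynomial $p$ of degree at most $2r-1$ and a function $\mu>0$ such that, throughout $\Lambda$,
$$\frac{\partial\varphi}{\partial\lambda_k}=\mu(\lambda)\,p'(\lambda_k),\qquad k=2,\dots,N.$$

Condition (d) says that $\Phi$ is locally an increasing function of $\operatorname{tr}p(L)$. None of the objectives in (1) satisfies it, although the last one involves only the first two moments.

## 5 Properties of Locally Improvable Objectives

We first show that each of (a) and (c) implies the following property.

**(P)** If agent $i$ has the same view in two regular configurations, then its two gradients $g_i$ and $g_i'$ are linearly dependent.

We then apply (P) to paths with one additional weak link, and recover (d).

**Lemma 1.** Each of (a) and (c) implies (P).

*Proof.* Suppose that the views agree and that $g_i,g_i'$ are linearly independent.

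To contradict (a), choose $\xi$ with $g_i^\top\xi>0>g_i'^\top\xi$. In both configurations set
$$D_i=[-\xi,\xi]+\zeta[-1,1]^d,\qquad D_j=\zeta[-1,1]^d\quad(j\ne i),$$
where $[-\xi,\xi]$ is a line segment. Agent $i$ makes the same move in both. For each $h$, one of the two gains is therefore at most $C\zeta h+o(h)$, while both centralized gains are at least $ch+o(h)$. The constants $C,c>0$ are independent of $\zeta$ and of the rule. One of the two instances has the small gain along a sequence $h\to0$. Hence $\eta_r(\Phi)\le C\zeta/c$ for every $\zeta>0$.

To contradict (c), let $T$ be the rotation in the plane of $g_i,g_i'$ that takes the direction of $g_i$ to that of $g_i'$. For large $m$, the vectors $g_i,Tg_i,\dots,T^mg_i$ lie in no open half-space bounded by a hyperplane through the origin. Choose a generic rotation $Q$, so that each linear form $\xi\mapsto(QT^kg_i)^\top\xi$, $0\le k\le m$, has a unique maximizer in $D$. All the maxima are positive, so the maximizers cannot all coincide. Thus they differ for some consecutive indices $k,k+1$.

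Rotate both configurations by $QT^k$. The two gradients of agent $i$ now have no common maximizer in $D$. By compactness and (3), every common move loses at least $ch+o(h)$ against the optimum in one of the two instances, with $c>0$ independent of the rule. Hence $\eta_r(\Phi;D)<1$. $\square$

### 5.1 Paths with a Weak Chord

Put $b_j=b_{j,j+1}$ and $s_j=s_{j,j+1}$. For $w\in(0,\infty)^{N-1}$, let
$$L_w=\sum_{j=1}^{N-1}w_jb_jb_j^\top,\qquad \partial_j=\partial/\partial w_j.$$
This matrix is irreducible and tridiagonal, so its spectrum is simple. Consequently, each $s_{ij}(L_w)$ is analytic on the whole positive orthant.

**Lemma 2.** Assume (P) and $N\ge2r+2$. At every $L_w$,
$$s_{i-1}\,\partial_js_i=s_i\,\partial_js_{i-1}\qquad(2\le i\le N-1;\ \ j\ge i+r\ \text{ or }\ j\le i-r-1), \tag{6}$$
$$s_{i-1}\,\partial_1s_{li}=s_{li}\,\partial_1s_{i-1}\qquad(r+1\le l\le i-2,\ \ i\le N). \tag{7}$$
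Moreover, put $L_{w,\varepsilon}=L_w+\varepsilon b_{1N}b_{1N}^\top$. On a nonempty open set of positive $(w,\varepsilon)$,
$$s_r(L_{w,\varepsilon})\,s_{r+1}(L_w)=s_{r+1}(L_{w,\varepsilon})\,s_r(L_w). \tag{8}$$

*Proof.* By analyticity it suffices to prove (6) and (7) for small weights. These correspond to lengths slightly below $R_2$. All configurations in this proof are planar.

For (6), realize the path as a nearly straight zigzag in which consecutive links are not parallel. Change the length of link $j$ by translating the part of the path that lies beyond it, as seen from agent $i$. The view of $i$ does not change. In (2), the gradient $g_i$ is a combination of two fixed independent vectors with coefficients $s_{i-1}$ and $s_i$. Thus (P) gives $s_{i-1}s_i'=s_is_{i-1}'$, where primes refer to the changed configuration. Differentiating gives (6).

Next we realize a path with a chord $\{l,i\}$, where $l\le i-2$. Place agents $l,\dots,i$ on a regular polygon of side $R_2$. Place the two remaining parts of the path on the outward radial rays through $l$ and $i$, with spacing $R_2$. The path links and the chord have length $R_2$, and all other distances are larger.

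Shorten the path links slightly, keeping their directions. Then turn the link $\{i-1,i\}$ about agent $i-1$, translating agents $i+1,\dots,N$ together with $i$. Since $v_{i,i-1}$ and $v_{il}$ are not parallel, $\ell_{il}$ has nonzero derivative with respect to the angle. By the implicit function theorem it can be given any value near $R_2$. This realizes $L_w+\varepsilon b_{li}b_{li}^\top$ for all small $w>0$ and $\varepsilon\ge0$. For fixed $w$ and small enough $\varepsilon$, the configuration is regular.

For (7), take such an $\varepsilon>0$. Agent $1$ is $l>r$ hops from $i$, so moving it slightly along its link changes $w_1$ without changing the view of $i$. Write
$$g_i=t_1v_{i,i-1}+t_2v_{il}+t_3v_{i,i+1},$$
and similarly for $g_i'$, with the last term absent if $i=N$. We claim that $t_1t_2'=t_2t_1'$. For $i=N$ this is (P). For $i<N$, the link $\{i,i+1\}$ can be turned through a small angle $\vartheta$, translating the later agents, without changing any weight. By (P),
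$$0=\det(g_i,g_i')=(t_1t_2'-t_2t_1')\det(v_{i,i-1},v_{il})+A\cos\vartheta+B\sin\vartheta$$
on an interval, for constants $A,B$. The constant term must vanish, which proves the claim. Hence $s_{i-1}s_{li}'=s_{li}s_{i-1}'$. Differentiating in $w_1$ and letting $\varepsilon\to0$ gives (7).

For (8), use the same construction with the chord $\{1,N\}$. Varying $\varepsilon\ge0$ moves only agent $N$, which is more than $r$ hops from agent $r+1$. The two links of agent $r+1$ are not parallel, so (P) gives (8). $\square$

Define the square matrix $M(w)$ by
$$M_{jq}=b_j^\top L_w^{q}b_j,\qquad 1\le j\le2r+1,\quad -2\le q\le2r-2.$$

**Lemma 3.** Let $N\ge2r+2$. None of the following analytic functions of $w$ is identically zero: the determinant $\det(\partial_j\lambda_k)$, the functions $s_j(L_w)$, and $\det M(w)$.

*Proof.* See Appendix A. $\square$

### 5.2 Isospectral Deformations

The chords in (7) provide enough directions to deform the far part of a path without changing its spectrum. This restricts the gradient $G$ to a space of dimension $2r+1$, however large $N$ is.

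**Lemma 4.** Assume (P) and $N\ge2r+2$, and let all $s_j(L_w)$ be nonzero. Then $G(L_w)=\psi_w(L_w)$ on $\mathbf 1^\perp$ for a unique Laurent polynomial
$$\psi_w(t)=\sum_{q=-2}^{2r-2}c_q(w)t^q.$$

*Proof.* Write $L=L_w$ and $G=G(L)$. By (6) with $j=1$, the ratio $\beta=\partial_1s_i/s_i$ is the same for all $i\ge r+1$. Together with (7), this gives
$$\partial_1s_{li}=\beta s_{li}\qquad(r+1\le l<i\le N).$$
For these pairs, the matrices $b_{li}b_{li}^\top$ span the space $\mathcal E$ of symmetric matrices that annihilate $\mathbf 1,e_1,\dots,e_r$. By symmetry of the second derivatives of $\Phi$, the quantity $\partial_1s_{li}$ is the derivative of $s_1$ in the direction $b_{li}b_{li}^\top$. Therefore the differentials at $L$ satisfy
$$\mathrm ds_1(E)=\beta\,\mathrm d\Phi(E)\qquad(E\in\mathcal E). \tag{9}$$

Let $z=e_1-\mathbf 1/N$, so that $Lz=w_1b_1$. Since $L$ is irreducible and tridiagonal, the vectors $z,\dots,L^{k-1}z$ span the same space as the projections of $e_1,\dots,e_k$ onto $\mathbf 1^\perp$. In particular, $z,\dots,L^{N-2}z$ is a basis of $\mathbf 1^\perp$.

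Take any $y\in\mathbf 1^\perp$ orthogonal to $z,Lz,\dots,L^{2r}z$. Let $Z=\operatorname{span}(z,\dots,L^rz)$. Define $K_0$ to be zero on $Z^\perp$ and to satisfy
$$K_0L^kz=L^ky\qquad(0\le k\le r).$$
The range of $K_0$ is orthogonal to $Z$ and to $\mathbf 1$. Thus the skew-symmetric matrix $K=K_0-K_0^\top$ agrees with $K_0$ on $Z$ and annihilates $\mathbf 1$. The symmetric matrix $E=KL-LK$ satisfies $E\mathbf 1=0$ and
$$EL^kz=L^{k+1}y-L\,L^ky=0\qquad(0\le k\le r-1).$$
Hence $E\in\mathcal E$.

The curve $e^{tK}Le^{-tK}$ has velocity $E$ at $t=0$. Along it, $\Phi$ is constant and its gradient is $e^{tK}Ge^{-tK}$. By (9),
$$0=\mathrm ds_1(E)=b_1^\top(KG-GK)b_1=-2(Gb_1)^\top Kb_1=-\frac{2}{w_1^2}\,y^\top L^2Gz.$$
This holds for every admissible $y$. It follows that $L^2Gz=P(L)z$ for a polynomial $P$ of degree at most $2r$. Since $G$ commutes with $L$, the operators $L^2G$ and $P(L)$ agree on every $L^kz$, and hence on $\mathbf 1^\perp$. Set $\psi_w(t)=P(t)/t^2$. It is unique because $P$ is prescribed at $N-1>2r$ distinct eigenvalues. $\square$

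### 5.3 Proof of Theorem 1

Clearly (b) implies (a) and (c). By Lemma 1, it remains to show that (P) implies (d), and that (d) implies (b). We assume (P) in Steps 1–3.

*Step 1: the coefficients are constant up to a common factor.* By Lemma 3, there is an open box $\mathcal B$ of weights such that all the functions in that lemma are nonzero on $\mathcal B$ and on its image under reversal of the path. On both boxes, Lemma 4 gives
$$\frac{c(w)}{s_1}=M(w)^{-1}\left(1,\frac{s_2}{s_1},\dots,\frac{s_{2r+1}}{s_1}\right)^{\!\top}.$$
By (6), the ratios on the right do not depend on $w_k$ for $k>3r$.

The same is true of $M$. For $0\le q\le2r-2$, the entry $M_{jq}$ is an inner product of two vectors $L_w^mb_j$ with $m\le r-1$. These involve only weights $w_k$ with $|k-j|\le r-1$. For negative $q$, the vector $L_w^{-1}b_j$ is the projection of $(e_1+\dots+e_j)/w_j$ onto $\mathbf 1^\perp$, so
$$b_j^\top L_w^{-1}b_j=\frac1{w_j},\qquad b_j^\top L_w^{-2}b_j=\frac{j(N-j)}{Nw_j^2}. \tag{10}$$

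Thus the line spanned by the nonzero vector $c(w)$ is independent of $w_k$ for $k>3r$. By uniqueness, $c(w)$ depends only on the spectrum, so it is unchanged when the path is reversed. The line is therefore also independent of $w_k$ for $k<N-3r$. Since $N\ge6r+1$, these two ranges cover all $k$, and the line is constant on $\mathcal B$.

*Step 2: extension to all spectra.* Fix a nonzero Laurent polynomial $\psi$ whose coefficient vector spans this line. Since $\det(\partial_j\lambda_k)\ne0$, the spectra obtained from $\mathcal B$ fill an open subset of $\Lambda$. On that subset,
$$\frac{\partial\varphi}{\partial\lambda_k}\psi(\lambda_l)=\frac{\partial\varphi}{\partial\lambda_l}\psi(\lambda_k)\qquad\text{for all }k,l.$$
By analyticity these identities hold on the connected set $\Lambda$. The vector $(\psi(\lambda_k))_k$ never vanishes, because $\psi$ has at most $2r$ positive zeros. Hence $\nabla\varphi=\mu\,(\psi(\lambda_k))_k$ for a continuous function $\mu$, which has no zeros by Assumption 2. After changing the sign of $\psi$ if necessary, we have $\mu>0$ and $G(L)=\mu\psi(L)$.

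*Step 3: there are no negative powers.* The factors $\mu$ cancel from (8), so (8) holds with $s_j(L)$ replaced by $b_j^\top\psi(L)b_j$. Both sides are now rational in $(w,\varepsilon)$, so they agree for all positive weights. Let $t^q$ be the lowest power in $\psi$. Scaling all weights by a common factor and comparing lowest-order terms shows that (8) also holds with $s_j(L)$ replaced by $b_j^\top L^qb_j$.

Suppose $q=-2$, and take all weights equal to one. By symmetry, the two values on the cycle are equal and positive. By (10), we obtain $r(N-r)=(r+1)(N-r-1)$. This means $N=2r+1$, a contradiction.

Suppose $q=-1$. The values on the cycle are the effective resistances
$$\frac1{w_j}\left(1-\frac1{w_j\Sigma}\right),\qquad \Sigma=\frac1\varepsilon+\sum_k\frac1{w_k}.$$
By (10), the identity forces $w_r=w_{r+1}$ for all weights, which is again a contradiction.

Thus $\psi$ is a polynomial of degree at most $2r-2$, and any antiderivative $p$ satisfies (d).

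*Step 4: (d) implies (b).* Let $j$ be a neighbor of $i$. For $m\le r-1$, the vector $L^mb_{ij}$ involves only links incident to agents within $r-1$ hops of $i$. The view of $i$ determines all these links. It therefore determines $b_{ij}^\top p'(L)b_{ij}$, and by (2) it determines $g_i/\mu$. Let each agent maximize $(g_i/\mu)^\top\delta_i$ over $hD_i$. By (3), the gain is $\Gamma_h^*+o(h)$. $\square$

## 6 Communication Load for the Algebraic Connectivity

For $\lambda_2$ we can locate the jump from zero to one exactly. The next theorem shows that, in the sense of Definition 3, the neighborhood size $N$ in the equivalence result [1, Theorem 6] can be replaced by an information radius of $N-2$, and by nothing smaller.

**Theorem 2** *(Exact radius).* Under Assumption 1, for $N\ge4$,
$$\eta_r(\lambda_2)=\begin{cases}0,&1\le r\le N-3,\\ 1,&r\ge N-2.\end{cases}$$
The first case holds even if the agents are collinear and all input polytopes are positive multiples of one prescribed input polytope $D$.

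*Proof.* Let $r\ge N-2$. An agent that sees the whole network computes $g_i$ and maximizes $g_i^\top\delta_i$. If an agent does not see the whole network, then the graph is a path and this agent is an endpoint. It has a single neighbor $j$, and $g_i$ is a nonnegative multiple of $v_{ij}$. It maximizes $v_{ij}^\top\delta_i$. By (3), this rule has ratio one.

Let $r\le N-3$. Consider a straight path with direction $v$, link lengths $\ell_j$ and tensions $\tau_j$. Then $g_2=(\tau_2-\tau_1)v$. An eigenvector of a path is nonzero at both endpoints, and $u(2)=(1-\lambda_2/w_1)u(1)$. By (4) and (5),
$$\frac{\tau_2}{\tau_1}=\left(2-\frac{\lambda_2}{w_1}\right)^2\frac{\kappa(\ell_2)}{\kappa(\ell_1)}. \tag{11}$$
The test vector $e_1-\mathbf 1/N$ gives $\lambda_2\le Nw_1/(N-1)$. Hence $2-\lambda_2/w_1\in[2/3,2)$.

Start with all lengths equal to a number in $(\max\{R_1,R_2-R_1\},R_2)$. The graph remains a path when one link is shortened toward $R_1$. Shortening the first link sends (11) to infinity, and shortening the second sends it to zero. So (11) equals one in some regular configuration.

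In that configuration,
$$\partial_{N-1}\lambda_2=\big(\lambda_2u(N)/w_{N-1}\big)^2>0.$$
Moving agent $N$ slightly in either direction along the line therefore gives two configurations in which $g_2$ points in opposite directions. Agent $2$ has the same view in both, because $N-2>r$.

Set $D_2=D$ and $D_j=\zeta D$ for $j\ne2$. For each $h$, we have $g_2^\top\delta_2\le0$ in one of the two instances. As in Lemma 1, the efficiency is $O(\zeta)$ for every $\zeta>0$. $\square$

Theorem 2 uses agents of different speeds. For identical agents, the straight line underlying the benchmark in [1] gives a quantitative bound.

**Theorem 3** *(Identical agents).* Let Assumption 1 hold, let $r\ge1$, and let $N>2r$ be even. For every input polytope $D$,
$$\eta_r(\lambda_2;D)\le\sin^2(\pi r/N).$$

*Proof.* Fix a unit vector $v$ and a spacing $\ell\in(\max\{R_1,R_2/2\},R_2)$. Place the $j$-th agent at $(j+m)\ell v$, with $m$ uniform in $\{1,\dots,m_0\}$, and assign the labels uniformly at random. The Fiedler vector is proportional to $\cos(\pi(j-\frac12)/N)$. Hence, for a constant $\bar\tau>0$,
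$$\tau_j=\bar\tau\sin^2(\pi j/N)\quad(0\le j\le N),\qquad g_j=(\tau_j-\tau_{j-1})v.$$
Let $W$ be the width of $D$ in the direction $v$. By (3), $\Gamma_h^*=h\bar\tau W+o(h)$. The first $r$ and last $r$ agents together contribute at most $h\tau_rW$ to the first-order gain.

Each other agent sees $r$ equally spaced agents on either side. Averaged over the labels, its move depends only on $j+m$. After averaging over $m$ as well, the moves of these agents agree up to $O(h/m_0)$. Their gradients sum to $(\tau_{N-r}-\tau_r)v=0$, so their expected contribution is $O(h/m_0)$.

There are finitely many instances. One of them therefore has ratio at most $\tau_r/\bar\tau+O(1/m_0)+o(1)$ along a sequence $h\to0$. Now let $m_0\to\infty$. $\square$

Thus identical agents need a radius proportional to $N$ to guarantee a fixed share of the one-step gain in $\lambda_2$.

## 7 A Counterexample to Monotonicity

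We now consider Algorithm 1 of [1] for the agents at rest described in Section 2. We take $D_i=[-1,1]^d$ and merging weights $\alpha_i=1/N$. As in the proof of [1, Lemma 1], the neighborhood $\mathcal J_k$ is the $n$-hop ball about agent $k$, and its border consists of the agents exactly $n$ hops away. Put $\bar\alpha_i=|\mathcal J_i|/N$.

For small $h$ the local separation constraints are inactive, and the algorithm acts as follows. Agent $k$ maximizes $\lambda_2$ of the linearized Laplacian of the subgraph on $\mathcal J_k$. Its variables are proposed moves $\delta_{ki}\in(h/\bar\alpha_i)[-1,1]^d$, which must vanish on the border. Agent $i$ then moves by
$$\delta_i=\frac1{|\mathcal J_i|}\sum_{k\in\mathcal J_i}\bar\alpha_i\delta_{ki}. \tag{12}$$

**Theorem 4** *(Loss of connectivity).* Under Assumption 1, for every $n\ge1$ there is a feasible planar configuration on which this algorithm satisfies
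$$\Gamma(\delta)\le-\frac{2n-1}{2n+3}\,\Gamma_h^*<0$$
for $\Phi=\lambda_2$, all sufficiently small $h$, and every choice of optimal local solutions.

*Proof.* Choose three lengths $\ell_0,\ell_{\rm arm},\ell_{\rm leaf}$ in $(\max\{R_1,R_2/\sqrt3\},R_2)$. Place an agent $a$ at the origin, a leaf $a'$ at $\ell_{\rm leaf}(-\frac12,\frac{\sqrt3}2)$, and an arm of $m\ge2n$ agents at
$$j\ell_{\rm arm}\left(-\tfrac12,-\tfrac{\sqrt3}2\right),\qquad j=1,\dots,m.$$
Add the mirror image of these agents in the vertical line with abscissa $\ell_0/2$. The image $\bar a$ of $a$ is joined to $a$ by a central link of weight $w_0=\omega(\ell_0)$. The angles at $a$ and $\bar a$ are $120^\circ$, so the only other links are the leaf links and those along the arms. The graph is a tree with $N=2m+4$ vertices.

*Step 1: the local problems stretch the central link.* Fix $\ell_0$ and $\ell_{\rm arm}$. Consider a neighborhood that contains $a$ as a non-border agent. It contains $a'$, and possibly the mirror image of $a'$. Its remaining $J$ agents form a connected core.

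Let the leaf weight $\varepsilon=\omega(\ell_{\rm leaf})$ tend to zero. At $\varepsilon=0$, the kernel of the local Laplacian consists of the vectors that are constant on the core. The compression of the leaf links to this kernel has eigenvalues
$$0,\ \ \varepsilon(1+1/J)\quad\text{with one leaf},\qquad 0,\ \ \varepsilon,\ \ \varepsilon(1+2/J)\quad\text{with two}.$$
In both cases the second eigenvalue is simple and its eigenvector is nonzero at $a'$. By first-order perturbation theory, the local $\lambda_2$ is simple for small $\varepsilon$, and $|u(a')|$ stays bounded away from zero.

By (5), the current in the link $\{a,a'\}$ has magnitude $\lambda_2|u(a')|$, while every current has magnitude at most $\lambda_2\sqrt{J+2}$. Since $\kappa$ is unbounded near $R_2$, we can choose $\ell_{\rm leaf}$ so that the local tensions satisfy $\tau_{\rm leaf}>2\tau_0$. Only finitely many local graphs occur, and they do not depend on $m$, so one choice serves for all of them.

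The first coordinate of the local gradient at $a$ is
$$\tau_0-\tfrac12\tau_{\rm arm}-\tfrac12\tau_{\rm leaf}<0.$$
By (3) applied to the local problem, the first coordinate of $\bar\alpha_a\delta_{ka}$ is $-h+o(h)$ in every optimal solution. This applies to each $k$ within $n-1$ hops of $a$, and the other proposals for $a$ are zero.

The balls about $a$ of radii $0,1,2,3,\dots$ have $1,4,7,9,\dots$ agents. By (12), agent $a$ moves left by $\sigma_nh+o(h)$, where
$$\sigma_1=\frac14,\qquad \sigma_2=\frac47,\qquad \sigma_n=\frac{2n+1}{2n+3}\quad(n\ge3).$$
In all cases $\sigma_n>(2n-1)/(2n+3)$. By the mirror argument, $\bar a$ moves right by $\sigma_nh+o(h)$.

*Step 2: the central link dominates globally.* Let $L_0$ be the Laplacian of the left half. The symmetric eigenvectors of the whole tree correspond to $L_0$, and the antisymmetric ones to $L_0+2w_0e_ae_a^\top$. By the Perron–Frobenius theorem, the smallest eigenvalue $\lambda>0$ of the latter matrix is simple and has a positive eigenvector. The constant test vector gives $\lambda\le2w_0/(m+2)$.

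If $y$ is a Fiedler vector of $L_0$, the test vector $y-y(a)\mathbf 1$ has Rayleigh quotient at most $\lambda_2(L_0)$. It vanishes at $a$, so it is not a minimizer. Hence $\lambda<\lambda_2(L_0)$. It follows that $\lambda$ is the algebraic connectivity of the whole tree, that it is simple, and that its eigenvector $u$ can be taken positive on the left half.

Let $I_0$ be the central current, and from now on let $\tau_0=\kappa(\ell_0)I_0^2$ be the global tension. By (5), the arm currents are smaller than $I_0$ in magnitude and decrease away from $a$, while $u$ increases away from $a$. Hence $I_0\ge\lambda m\,u(a)$. For large $m$ we have $\lambda\le\varepsilon/2$, and so
$$u(a')=\frac{u(a)}{1-\lambda/\varepsilon}\le2u(a).$$
The leaf current is therefore at most $2I_0/m$.

An arm is straight and its tensions are monotone. The norms of its contributions to the vectors $g_i$ thus telescope to twice its first tension, which is at most $2\kappa(\ell_{\rm arm})I_0^2$. Both arms and both leaves together contribute vectors of total norm at most $\zeta\tau_0$, where
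$$\zeta=\frac{4\kappa(\ell_{\rm arm})+16\kappa(\ell_{\rm leaf})/m^2}{\kappa(\ell_0)}.$$
We can make $\zeta$ arbitrarily small. First fix $\ell_{\rm arm}$, then take $\ell_0$ with $\kappa(\ell_0)$ large, then choose $\ell_{\rm leaf}$ as in Step 1, and finally take $m$ large.

Every move has norm at most $h\sqrt d$. By (3) and Step 1,
$$\Gamma(\delta)\le-h\tau_0(2\sigma_n-\zeta\sqrt d)+o(h),\qquad |\Gamma_h^*-2h\tau_0|\le h\tau_0\zeta\sqrt d+o(h).$$
The claim follows for small enough $\zeta$. $\square$

**Remark 1.** The argument in [1] fails at the end of the proof of its Theorem 3. There, local optimality is used to conclude that the change in the local Laplacian is positive semidefinite. Optimality only compares the second eigenvalues, and this comparison does not carry over to the whole network. Our example does not affect the constraint satisfaction result [1, Theorem 2].

## 8 Conclusions

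For $N\ge6r+1$ and analytic spectral objectives with nonvanishing gradient, we have determined when an $r$-local rule can guarantee a share of the centralized small-step gain for all input polytopes. This is possible only for polynomial traces of degree at most $2r-1$, up to local reparametrization, and then the whole gain is available. For the algebraic connectivity, the necessary and sufficient radius is $N-2$.

These are worst-case statements about one step. They do not bound the connectivity reached after many steps, and they do not apply to schemes that accumulate information over time, such as [4]. It remains open whether the condition $N\ge6r+1$ can be relaxed, and which efficiencies between zero and one occur for identical agents.

## References

[1] A. Simonetto, T. Keviczky, R. Babuška. Constrained distributed algebraic connectivity maximization in robotic networks. Technical report, arXiv:1206.3460. Journal version: *Automatica* 49(5):1348–1357, 2013. Statements and numbering refer to the report.

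[2] Y. Kim, M. Mesbahi. On maximizing the second smallest eigenvalue of a state-dependent graph Laplacian. *IEEE Trans. Automatic Control* 51(1):116–120, 2006.

[3] M. C. De Gennaro, A. Jadbabaie. Decentralized control of connectivity for multi-agent systems. *IEEE Conference on Decision and Control*, 2006.

[4] P. Yang, R. A. Freeman, G. J. Gordon, K. M. Lynch, S. S. Srinivasa, R. Sukthankar. Decentralized estimation and control of graph connectivity for mobile sensor networks. *Automatica* 46(2):390–396, 2010.

[5] V. M. Preciado, M. M. Zavlanos, A. Jadbabaie, G. J. Pappas. Distributed control of the Laplacian spectral moments of a network. *American Control Conference*, 2010. arXiv:1001.4122.

[6] V. M. Preciado, M. M. Zavlanos. Distributed network design for Laplacian eigenvalue placement. *IEEE Trans. Control of Network Systems*, 2017.

[7] V. M. Preciado, A. Jadbabaie, G. C. Verghese. Structural analysis of Laplacian spectral properties of large-scale networks. arXiv:1107.5676.

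[8] J. Liu, N. Kozachuk, S. Bhattacharya. Distributed optimization of bivariate polynomial graph spectral functions via subgraph optimization. arXiv:2511.11517, 2025.

[9] J. Cortés, S. Martínez, F. Bullo. Spatially-distributed coverage optimization and control with limited-range interactions. *ESAIM: COCV* 11(4):691–719, 2005.

[10] N. Linial. Locality in distributed graph algorithms. *SIAM J. Computing* 21(1):193–201, 1992.

[11] W. Leontief. Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15(4):361–373, 1947.

[12] J. Moser. Finitely many mass points on the line under the influence of an exponential potential: an integrable system. *Lecture Notes in Physics* 38:467–497, 1975.

## Appendix A. Proof of Lemma 3

Write the nonzero eigenvalues of $L_w$ as $\nu_1>\dots>\nu_{N-1}$, and set
$$X_{jk}=\frac{\partial\log\nu_k}{\partial\log w_j}.$$
We claim that, for every permutation $\pi$ of $\{1,\dots,N-1\}$ and all small $\theta>0$, there are weights $w^\pi(\theta)$ with
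$$\nu_k=\theta^k\quad\text{for all }k,\qquad \lim_{\theta\to0}X_{jk}=\begin{cases}1,&j=\pi(k),\\0,&\text{otherwise.}\end{cases} \tag{A.1}$$

By the Cauchy–Binet formula, for $1\le m\le N-1$,
$$\sum_{|S|=m}\prod_{k\in S}\nu_k=\sum_{|S|=m}C_S\prod_{j\in S}w_j.$$
Here $C_S>0$ is the Gram determinant of the independent vectors $b_j$, $j\in S$. Substitute $\nu_k=\theta^ky_k$ and $w_{\pi(k)}=\theta^ka_k$, and divide the $m$-th equation by $\theta^{m(m+1)/2}$. The equations remain polynomial in $(\theta,a,y)$. At $\theta=0$ they read
$$y_1\cdots y_m=C_{\{\pi(1),\dots,\pi(m)\}}\,a_1\cdots a_m.$$
They have a solution with $y=(1,\dots,1)$ and $a>0$. At this solution, the Jacobian of the left sides in $\log y$ and that of the right sides in $\log a$ are the same invertible triangular matrix. The implicit function theorem therefore gives $a(\theta)>0$ with $y=(1,\dots,1)$, and it gives $\partial\log y/\partial\log a\to I$. This proves (A.1). In particular, $\det(\partial_j\lambda_k)$ is not identically zero.

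Next, the chain rule gives
$$w_js_j=\sum_kX_{jk}\,\nu_k\frac{\partial\varphi}{\partial\nu_k}.$$
Fix $j$. For each $k$, choose a permutation with $\pi(k)=j$. The resulting $N-1$ paths have the same spectrum. By (A.1), the $j$-th rows of their matrices $X$ are linearly independent for small $\theta$. If $s_j$ vanished on all these paths, then $\nabla\varphi$ would vanish at their common spectrum, contrary to Assumption 2.

Finally, $\partial_j\nu_k$ is the squared inner product of $b_j$ with the corresponding unit eigenvector. Hence $w_jM_{jq}=\sum_kX_{jk}\nu_k^{q+1}$. At $w^\pi(\theta)$, the Cauchy–Binet formula gives
$$w_1\cdots w_{2r+1}\det M=\sum_{|S|=2r+1}\det(X_{jk})_{j\le2r+1,\,k\in S}\;V_S(\theta),$$
where
$$V_S(\theta)=\det\big(\theta^{k(q+1)}\big)_{k\in S,\ -2\le q\le2r-2}.$$
By the Vandermonde formula, each $V_S$ is a nonzero Laurent polynomial in $\theta$. Choose $S_0$ for which its order at $\theta=0$ is smallest, and choose $\pi$ mapping $S_0$ onto $\{1,\dots,2r+1\}$. All ratios $V_S/V_{S_0}$ remain bounded as $\theta\to0$. By (A.1), the minor of $X$ tends to $\pm1$ for $S=S_0$ and to zero otherwise. The sum divided by $V_{S_0}$ therefore tends to $\pm1$, so $\det M\ne0$ for small $\theta$. $\square$
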